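# APPROXIMATION OF CONVEX FEASIBLE SETS BY PARTIALLY SEPARABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the replacement of a compact convex subset of the cube $[-1,1]^n$, $n\ge 3$, by $m$ separable convex inequalities, which makes the subproblems of an adaptive penalty method split into one-dimensional problems. We show that the worst-case Hausdorff error has the exact order $m^{-1/(n-1)-1/(n-2)}$, against $m^{-2/(n-1)}$ for linear inequalities. For sums of convex functions of $k\le n-2$ variables each, the exponent is $1/(n-1)+1/(n-1-k)$. This order is exact if $k$ divides $n-1$, and otherwise exact up to an arbitrarily small power of $m$. It is attained with one nonlinear term per inequality. The lower bounds remain true when the groups of variables are replaced by any fixed finite family of linear maps into $\mathbb R^k$.

2020 *Mathematics Subject Classification.* 52A27, 90C25, 41A25, 90C33.

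*Key words and phrases.* Convex feasible set, separable constraints, partial separability, Hausdorff distance, limit problems, penalty method.

## 1. Preliminaries

Let $V=[-1,1]^n$, let $K\subseteq V$ be a nonempty compact convex set, and let $\mathcal G$ be a class of finite convex functions on $\mathbb R^n$. The *constraint approximation problem* is to choose $g_1,\dots,g_m\in\mathcal G$ so that the set
$$W=\{x\in V\mid g_i(x)\le 0,\ i=1,\dots,m\} \tag{1.1}$$
is close to $K$ in the Hausdorff distance $d_H$. We put
$$e_m(K,\mathcal G)=\inf_{g_1,\dots,g_m\in\mathcal G}d_H(K,W),\qquad E_m(\mathcal G)=\sup_K e_m(K,\mathcal G),$$
where $d_H(K,\emptyset)=+\infty$.

This problem is suggested by Konnov's adaptive penalty method for limit variational inequalities [9]. That method accepts a sequence of systems of $m$ convex inequalities in place of the exact feasible set. Its direction finding problem contains these functions only through a weighted sum. On a box it therefore splits into $n$ one-dimensional problems whenever the functions are separable [9, Example 4.2]. Since the feasible set may be approximated anyway, one can try to obtain this splitting for every convex set. In the plane two constraints give any accuracy, one for the upper and one for the lower boundary. We ask how many are needed in higher dimensions.

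For affine functions the answer is classical: $E_m$ has order $m^{-2/(n-1)}$ [4, 5]. Refinements that depend on the body or control the constants are given in [2, 13]. A corresponding lower bound holds for maxima of quadratic functions with a common Hessian [6]. Suprema of separable functions were recently used to approximate value functions in optimal control [1]. We know of no published order estimate for sets defined by separable convex inequalities, or by inequalities that are partially separable in the sense of [7].

More precisely, fix an integer $k$ with $1\le k\le n-2$, and set
$$d=n-1,\qquad q=d-k,\qquad \gamma=\frac1d+\frac1q .$$
For $I\subset\{1,\dots,n\}$ let $x_I$ be the corresponding subvector of $x$. All functions $h$, $h_I$, $h_A$ below are finite and convex. We consider three classes:

(i) $\mathcal C_k$ consists of the functions $h(x_I)+\langle a,x\rangle$ with $|I|=k$;

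(ii) $\mathcal S_k$ consists of the sums $\sum_{|I|=k}h_I(x_I)$;

(iii) for a nonempty finite family $\mathcal A$ of linear maps $\mathbb R^n\to\mathbb R^k$, the class $\mathcal S(\mathcal A)$ consists of the functions $\langle a,x\rangle+\sum_{A\in\mathcal A}h_A(Ax)$.

Thus $\mathcal C_k\subset\mathcal S_k$, the class $\mathcal S_k$ is a special case of (iii), and $\mathcal S_1$ is the class of separable convex functions.

We prove that $E_m(\mathcal C_k)\le Cm^{-\gamma}$. We also prove that $E_m(\mathcal S(\mathcal A))\ge cm^{-\gamma}$ for every fixed $\mathcal A$ if $k$ divides $d$. For the other values of $k$ the lower bound holds with any exponent larger than $\gamma$. In $\mathbb R^3$, for instance, accuracy $\varepsilon$ requires of order $\varepsilon^{-2/3}$ separable constraints in the worst case, instead of $\varepsilon^{-1}$ linear ones.

The upper bound adapts known tools. It combines the duality of Macbeath regions used in [2] with a random choice followed by a correction, an idea of Rogers [14] that is also used in [13]. Here we choose coordinate flats of slopes instead of single slopes.

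The main work is the lower bound. A constraint in $\mathcal S(\mathcal A)$ may be nonlinear in all variables and may have many overlapping terms. Besides, only its zero sublevel set matters, so the boundary of $K$ determines its gradients only up to positive factors. We construct polytopes with many facets such that no constraint can follow two of them closely. In these polytopes, $q$ components of the slope of a facet encode all $d$ coordinates of its position. One construction uses sawtooth functions of decreasing periods, in the spirit of Nash's corrugations [12]. The other uses digit expansions, in the spirit of Whitney's example [16].

## 2. Auxiliary properties

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\sigma_S$ for the support function of $S$, and $M^\circ$ for the polar of $M$. In Sections 2 and 3 the positive constants $c,C$ depend only on $n$ and may change from line to line.

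For a finite convex function $F$ on $\mathbb R^d$ with conjugate $F^*$, let
$$\partial_\varepsilon F(y)=\{p\mid F(y)+F^*(p)-\langle p,y\rangle\le\varepsilon\}.$$
We use four known facts.

**Proposition 2.1.** *Let $S,M\subset\mathbb R^d$ be convex bodies, with $M=-M$.*

(i) [8, Theorem XI.2.1.1] *For $\varepsilon>0$, the support function of $\partial_\varepsilon F(y)$ at $u$ equals $\inf_{\tau>0}(F(y+\tau u)-F(y)+\varepsilon)/\tau$.*

(ii) [15] $\operatorname{vol}(S-S)\le 4^d\operatorname{vol}S$.

(iii) [11] $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge 4^d/(d!)^2$.

(iv) [3, 10] *The geometric mean of the $q$-dimensional volumes of the projections of $S$ onto the $q$-dimensional coordinate subspaces is at least $(\operatorname{vol}S)^{q/d}$.*

Let $U=[-1,1]^d$, let $f:\mathbb R^d\to\mathbb R$ be convex and $\sqrt d$-Lipschitz, and put $F=f+\operatorname{dist}(\cdot,U)$. For $0<\varepsilon\le1$ and $y\in U$ define
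$$M(y)=\{u\mid F(y+u)+F(y-u)-2F(y)\le\varepsilon\}.$$
This symmetric convex set contains $B(0,c\varepsilon)$. The second difference in its definition is at least $\operatorname{dist}(y+u,U)$, so $y+M(y)\subset[-2,2]^d$.

**Lemma 2.2.** *Let $y,y'\in U$. Then:*

(i) $\operatorname{vol}\partial_\varepsilon F(y)\cdot\operatorname{vol}M(y)\ge c\varepsilon^d$;

(ii) *if $y+\frac12M(y)$ meets $y'+\frac12M(y')$, then $\partial_\varepsilon F(y')\subseteq\partial_{7\varepsilon}F(y)$.*

*Proof.* Put $S=\partial_\varepsilon F(y)$, take $p\in\partial F(y)$, and set $D(u)=F(y+u)-F(y)-\langle p,u\rangle\ge0$. If $u$ lies on the boundary of $M(y)$, then $D(u)+D(-u)=\varepsilon$. After changing the sign of $u$ if necessary, $D(u)\ge\varepsilon/2$. By convexity, $(D(\tau u)+\varepsilon)/\tau\ge\varepsilon/2$ for all $\tau>0$.

Proposition 2.1 (i) gives $\sigma_S(u)\ge\langle p,u\rangle+\varepsilon/2$, while $\sigma_S(-u)\ge-\langle p,u\rangle$ because $p\in S$. Hence $S-S\supseteq(\varepsilon/2)M(y)^\circ$. Assertion (i) follows from Proposition 2.1 (ii) and (iii).

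Next, take $p\in\partial_\varepsilon F(y')$ and set $\psi=F+F^*(p)-\langle p,\cdot\rangle$. Then $\psi\ge0$, $\psi(y')\le\varepsilon$, and $\psi$ has the same second differences as $F$. Therefore $\psi\le3\varepsilon$ on $y'+M(y')$.

Let $y+u/2$, with $u\in M(y)$, be a common point of the two sets in (ii). Since $\psi(y-u)\le2\psi(y)+\varepsilon$, convexity gives
$$\psi(y)\le\tfrac23\psi(y+u/2)+\tfrac13\psi(y-u)\le2\varepsilon+\tfrac13(2\psi(y)+\varepsilon).$$
Thus $\psi(y)\le7\varepsilon$. □

## 3. Constraints with one nonlinear term

We first treat one part of the boundary, written as a graph.

**Lemma 3.1.** *Let $f$ be as above and $m\ge1$. There are at most $Cm$ convex functions of the form $h(y_I)+\langle a,y\rangle$, $|I|=k$, whose maximum lies between $f-7m^{-\gamma}$ and $f$ on $U$.*

*Proof.* Put $\varepsilon=m^{-\gamma}$. By a *flat* we mean a set $\Pi=\{p\in\mathbb R^d\mid p_J=a_J\}$ with $|J|=q$. If $\Pi$ meets the domain of $F^*$, then
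$$g_\Pi(y)=\sup_{p\in\Pi}\{\langle p,y\rangle-F^*(p)\}$$
is a finite convex function of the required form, and $g_\Pi\le F$. Moreover, $g_\Pi(y)\ge F(y)-7\varepsilon$ if $\Pi$ meets $\partial_{7\varepsilon}F(y)$.

Choose a maximal family $y^1,\dots,y^N\in U$ for which the sets $y^i+\frac12M(y^i)$ are pairwise disjoint. Put $S_i=\partial_\varepsilon F(y^i)$. By Lemma 2.2 (ii), it suffices to find at most $Cm$ flats that together meet every $S_i$. By Lemma 2.2 (i),
$$\sum_{i=1}^N\frac1{\operatorname{vol}S_i}\le C\varepsilon^{-d}\sum_{i=1}^N\operatorname{vol}M(y^i)\le C\varepsilon^{-d}. \tag{3.1}$$

All the sets $S_i$ lie in $(\sqrt d+1)U$. Choose $J$ uniformly among the $q$-element index sets, and choose $a$ uniformly in this cube. By Proposition 2.1 (iv) and the arithmetic–geometric mean inequality, the resulting flat meets $S_i$ with probability at least $c(\operatorname{vol}S_i)^{q/d}$.

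Take $m$ independent flats. Using $e^{-\tau}\le C\tau^{-d/q}$ and (3.1), we bound the expected number of sets missed by all of them by
$$\sum_{i=1}^N\exp\bigl(-cm(\operatorname{vol}S_i)^{q/d}\bigr)\le Cm^{-d/q}\varepsilon^{-d}=Cm .$$
Fix an outcome with at most $Cm$ missed sets. Add one flat through a point of each missed set, and discard the flats that do not meet the domain of $F^*$. □

**Proposition 3.2.** *For every nonempty compact convex $K\subseteq V$ and every $m\ge1$ there are $g_1,\dots,g_m\in\mathcal C_k$ that are nonpositive on $K$ and satisfy*
$$\max_i g_i(x)\ge\operatorname{dist}(x,K)-Cm^{-\gamma}\qquad\forall x\in V\setminus K. \tag{3.2}$$

*Proof.* Select one coordinate and a sign for it. For each of these $2n$ choices write $x=(y,z)$, where $z$ is the selected signed coordinate, and put
$$f(y)=\max_{\|p\|_\infty\le1}\{\langle p,y\rangle-\sigma_K(p,-1)\}.$$
This function is convex and $\sqrt d$-Lipschitz, and $f(y)\le z$ on $K$.

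If $x\notin K$, some unit vector $\nu$ satisfies $\langle\nu,x\rangle-\sigma_K(\nu)=\operatorname{dist}(x,K)$. Dividing $\nu$ by $\|\nu\|_\infty\le1$ shows that $f(y)-z\ge\operatorname{dist}(x,K)$ for one of the $2n$ choices.

Apply Lemma 3.1 to each $f$ and subtract $z$ from the functions obtained. This gives at most $Cm$ functions with the required properties. Replacing $m$ by a suitable constant fraction of $m$, and repeating functions if necessary, proves the assertion for large $m$. For the remaining $m$ take $g_i=0$ and enlarge $C$. □

## 4. Polytopes that require many constraints

In this section a point of $\mathbb R^d$ is written as $y=(t,\xi)\in\mathbb R^k\times\mathbb R^q$, and a slope as $p=(p_t,p_\xi)$. Let $Y\subset\mathbb R^d$ be a finite set. To each $y\in Y$ attach an affine function $\ell_y$ with gradient $p(y)$, and put $f=\max_{y\in Y}\ell_y$.

For numbers $L\ge1$, $\alpha\ge1$ and $\mu,s\in(0,1]$ we consider the following conditions, required for all $y,y'\in Y$.

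**(C1)** $|y|\le L$, $|p(y)|\le L$ and $|f(y)|\le L$.

**(C2)** $f=\ell_y$ on $B(y,s)$.

**(C3)** $(f-\ell_y)(y+(u,0))\le L\mu|u|^{1+\alpha}$ for all $u\in\mathbb R^k$.

**(C4)** $|p_\xi(y)-p_\xi(y')|\ge\mu|y-y'|^\alpha$.

Condition (C2) will fix the direction of the gradient of any constraint that follows a facet closely. Condition (C3) will bound the variation of the gradient of each term of that constraint, and (C4) will contradict this bound.

**Proposition 4.1.** *Let* (C1)–(C4) *hold, and let $\mathcal A$ be a nonempty finite family of linear maps $\mathbb R^n\to\mathbb R^k$. Then there is a polytope $K\subseteq V$ such that*
$$e_m(K,\mathcal S(\mathcal A))\ge c\mu s^{1+\alpha}\qquad\text{for all } m<|Y|,$$
*where $c>0$ depends only on $n$, $\mathcal A$, $L$ and $\alpha$.*

*Proof.* We first choose coordinates. Put
$$C_1=4^{1+\alpha}L+2,\qquad\theta=\frac1{4|\mathcal A|C_1(L+2)}\le\frac1{4L+1}.$$
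Every linear map into $\mathbb R^k$ factors through a surjective one, so we may assume that all $A\in\mathcal A$ are surjective. A generic $k$-dimensional subspace then meets each of their kernels only at zero. Choose linear coordinates $(t,\xi,z)\in\mathbb R^k\times\mathbb R^q\times\mathbb R$ in which this subspace is $\{\xi=0,\ z=0\}$.

After composing each $h_A$ with an invertible linear map, every $g\in\mathcal S(\mathcal A)$ takes the form
$$g=\text{(linear function)}+\sum_{A\in\mathcal A}h_A\bigl(t+Z_A(\xi,z)\bigr), \tag{4.1}$$
with linear maps $Z_A$ independent of $g$. Rescaling $(\xi,z)$, we achieve $\|Z_A\|\le\theta$ for all $A$. Rescaling all coordinates by a common factor, we also achieve that the cube $[-13L^2,13L^2]^n$ in the new coordinates lies in $V$. This change distorts distances by factors depending only on $n,\mathcal A,L,\alpha$, and we work in the new coordinates from now on.

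Let $K$ be the intersection of this cube with the epigraph of $f$, and put $\varepsilon=\mu s^{1+\alpha}/8$. Suppose that a set $W$ of the form (1.1), with $m<|Y|$, satisfies $d_H(K,W)<\varepsilon/(L+1)$. We will reach a contradiction.

The function $f$ is $L$-Lipschitz. For $|v|\le9L$, the ball of radius $\varepsilon/(L+1)$ about $(v,f(v)+\varepsilon)$ lies in $K$. Since $W$ is closed and convex, separation shows that its center belongs to $W$.

For $y\in Y$, the point $(y,f(y)-\varepsilon)$ lies in the cube, at distance at least $\varepsilon/(L+1)$ from $K$. It therefore violates one of the constraints. As $m<|Y|$, some constraint function $g$ is positive at two points
$$P=(y,f(y)-\varepsilon),\qquad P'=(y',f(y')-\varepsilon),\qquad y,y'\in Y,\quad y\ne y'.$$
Put $\rho=|y-y'|\le2L$. By (C4) the slopes at $y$ and $y'$ differ, so (C2) gives $\rho\ge s$.

Next we locate the subgradients of $g$. Let $\zeta_A$ be a subgradient of $h_A$ at the argument $v_A$ that corresponds to $P$ in (4.1). Let $\zeta\in\partial g(P)$ be the resulting subgradient of the sum. Define $v'_A$, $\zeta'_A$ and $\zeta'$ in the same way at $P'$.

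For $|u|\le8L$ put $P_u=(y+u,f(y+u)+\varepsilon)\in W$. Since $g(P_u)\le0<g(P)$,
$$0\le D(u):=g(P_u)-g(P)-\langle\zeta,P_u-P\rangle<-\langle\zeta,P_u-P\rangle .$$
Taking $u=0$ shows that the last component of $\zeta$ is negative. Write $\zeta=\lambda(\pi,-1)$ with $\lambda>0$. Then
$$0\le D(u)<\lambda\bigl(f(y+u)-f(y)-\langle\pi,u\rangle+2\varepsilon\bigr). \tag{4.2}$$
Applying this for $|u|\le s$ and using (C2), we get
$$|\pi-p(y)|\le2\varepsilon/s=\mu s^\alpha/4.$$
Likewise $\zeta'=\lambda'(\pi',-1)$ with $\lambda'>0$ and $|\pi'-p(y')|\le\mu s^\alpha/4$. Now (C4) yields
$$|\pi_\xi-\pi'_\xi|\ge\mu\rho^\alpha/2. \tag{4.3}$$

We now estimate the separate terms of $g$. Take $u\in\mathbb R^k$ with $|u|=4\rho$. From (4.2) and (C3),
$$D((u,0))\le C_1\lambda\mu\rho^{1+\alpha}. \tag{4.4}$$
Introduce the nonnegative convex functions
$$D_A(v)=h_A(v_A+v)-h_A(v_A)-\langle\zeta_A,v\rangle .$$
By (4.1),
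$$D((u,0))=\sum_{A}D_A\bigl(u+Z_A(0,\delta_u)\bigr),\qquad\delta_u=f(y+(u,0))-f(y)+2\varepsilon .$$
Here $|\delta_u|\le(4L+1)\rho$, so $|Z_A(0,\delta_u)|\le\rho$. For each $A$, the closed convex hull of the points $u+Z_A(0,\delta_u)$, $|u|=4\rho$, therefore has support function at least $3\rho$ on the unit sphere. Hence it contains $B(0,3\rho)$, and (4.4) gives
$$0\le D_A\le C_1\lambda\mu\rho^{1+\alpha}\quad\text{on }B(0,3\rho).$$

The vector $\zeta'_A-\zeta_A$ is a subgradient of $D_A$ at $v'_A-v_A$, and $|v'_A-v_A|\le\rho+\theta(1+L)\rho\le2\rho$. It follows that
$$|\zeta'_A-\zeta_A|\le C_1\lambda\mu\rho^\alpha .$$
The $(\xi,z)$-component of $\zeta'-\zeta$ equals $\sum_AZ_A^\top(\zeta'_A-\zeta_A)$. Consequently,
$$|\lambda'(\pi'_\xi,-1)-\lambda(\pi_\xi,-1)|\le|\mathcal A|\theta C_1\lambda\mu\rho^\alpha=\frac{\lambda\mu\rho^\alpha}{4(L+2)} .$$
Since $|\pi'_\xi|\le L+1$, we obtain
$$\lambda|\pi'_\xi-\pi_\xi|\le|\lambda'\pi'_\xi-\lambda\pi_\xi|+|\lambda-\lambda'|\,|\pi'_\xi|\le\lambda\mu\rho^\alpha/4,$$
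which contradicts (4.3). □

It remains to construct large sets $Y$. The first construction loses only a constant factor.

**Lemma 4.2.** *Suppose that $d=k(j+1)$ for an integer $j\ge1$. For every integer $R\ge2$ there are data satisfying* (C1)–(C4) *with*
$$|Y|\ge(R^j/8)^d,\qquad\alpha=1,\qquad\mu=c/R,\qquad s=R^{-j}/4,$$
*where $c>0$ and $L$ depend only on $d$.*

*Proof.* First let $k=1$, so that $y=(y_0,\dots,y_j)$ with $t=y_0$. Put $s_0=R^{-j}$. Let $Y$ consist of the points $y=a+T$ with
$$a_i\in R^{-i}\mathbb Z\cap[0,1),\qquad T_i\in s_0\mathbb Z\cap[0,R^{-i}/8],\qquad i=0,\dots,j .$$
This representation is unique, and $|Y|\ge(R^j/8)^{j+1}$. Note that $a_0=0$ and $T_j=0$. Define
$$\Phi(T)=\frac1{2R}\sum_{i=1}^j(T_{i-1}-T_i)^2,$$
$$\ell_y(v)=4\langle a,v\rangle-2|a|^2+\Phi(T)+\langle\nabla\Phi(T),v-y\rangle .$$
Put $\beta_i=(T_{i-1}-T_i)/R$ for $1\le i\le j$, and $\beta_0=\beta_{j+1}=0$. Then $|\beta_i|\le R^{-i}/8$ and
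$$p_i(y)=4a_i+\beta_{i+1}-\beta_i .$$
Condition (C1) is clear.

Take $y=a+T$ and $y'=a'+T'$ in $Y$, and let $\Delta$ denote the unprimed quantity minus the primed one. Direct calculation gives
$$\ell_y(y)-\ell_{y'}(y)=2|\Delta a|^2+\langle4T-\nabla\Phi(T'),\Delta a\rangle+\Phi(\Delta T).$$
The $i$-th component of $4T-\nabla\Phi(T')$ has modulus at most $R^{-i}$, whereas $\Delta a_i\in R^{-i}\mathbb Z$. Therefore
$$\ell_y(y)-\ell_{y'}(y)\ge|\Delta a|^2+\tfrac R2|\Delta\beta|^2. \tag{4.5}$$

The components of $\Delta a$ and of $R\Delta\beta$ lie in $s_0\mathbb Z$. So the right side of (4.5) is at least
$$s_0|\Delta a|+\tfrac12s_0|\Delta\beta|\ge\tfrac14s_0|\Delta p|.$$
This proves (C2).

Since $\Delta p_0=\Delta\beta_1$, inequality (4.5) also gives
$$(\ell_{y'}-\ell_y)(y+(u,0))\le|u|\,|\Delta\beta_1|-\tfrac R2(\Delta\beta_1)^2\le\frac{u^2}{2R}. \tag{4.6}$$

For $1\le i\le j$ we have $|\Delta\beta_i|\le R^{-i}/4$. Whether or not $\Delta a_i$ vanishes, it follows that
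$$|\Delta a_i|+|\Delta\beta_i|\le|4\Delta a_i-\Delta\beta_i|\le|\Delta p_i|+|\Delta\beta_{i+1}|.$$
Summing these inequalities from any index up to $j$ shows that all $|\Delta a_i|$ and $|\Delta\beta_i|$ are at most $\sum_{l=1}^j|\Delta p_l|\le\sqrt j\,|\Delta p_\xi|$. Since $\Delta T_j=0$, we also have $\Delta T_i=R\sum_{l>i}\Delta\beta_l$.

Hence $|\Delta y|\le CR|\Delta p_\xi|$, which is (C4) with $\mu=c/R$. Now (4.6) gives (C3) for a suitable $L$.

For general $k$, take the Cartesian product of $k$ copies of $Y$ and add the corresponding affine functions. Let $t$ consist of the $k$ initial coordinates. The new function $f$ is the sum of $k$ copies of the old one, so (C1)–(C3) persist with a larger $L$. Condition (C4) follows by adding squares. □

The second construction works for every $k$. Fix integers $b\ge2$ and $N\ge1$, and put
$$r_1=\frac1{32d\,b^q},\qquad r_2=\frac1{32d\,b^d}.$$
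Let $M$ be an integer with $1\le M\le b^k$. Consider integer vectors $a_i,P_i$, $i=0,\dots,N-1$, all of the same dimension, which is at most $d$. The entries of $a_i$ lie in $[0,b^q)$ and those of $P_i$ lie in $[0,Mb^q)$. With such a sequence we associate the points and the affine function
$$v_i=\sum_{l\le i}r_1^la_l,\qquad v=v_{N-1},$$
$$\Lambda(u)=\sum_{i=0}^{N-1}r_2^i\Bigl(\langle P_i,u-v_i\rangle+\frac{r_1^i|P_i|^2}{2M}\Bigr). \tag{4.7}$$

**Lemma 4.3.** *Let two such sequences, with the same $M$, agree at all indices less than $\nu$, where $\nu<N$. Distinguish the second by primes and put*
$$G=(\Lambda(v)-\Lambda'(v))/(r_1r_2)^\nu .$$
*Then $|G|\le\Gamma$, where $\Gamma$ depends only on $b$ and $d$. If $P_\nu-P'_\nu=M(a_\nu-a'_\nu)\ne0$, then $G\ge1/4$.*

*Proof.* For either sequence, the choice of $r_1,r_2$ gives
$$\sum_{i>\nu}r_1^{i-\nu}|a_i|\le\frac1{16},\qquad\sum_{i>\nu}r_2^{i-\nu}|P_i|\le\frac1{16},\qquad\frac{r_1^{i-\nu}|P_i|}{M}\le\frac1{32}\quad(i>\nu). \tag{4.8}$$
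Put $\delta=a_\nu-a'_\nu$ and $e=(v-v_\nu)/r_1^\nu$, so that $|e|\le1/16$. The terms of (4.7) with $i<\nu$ cancel in $G$. The terms with $i=\nu$ contribute
$$\langle P_\nu-P'_\nu,e\rangle-\langle P'_\nu,\delta\rangle+\frac{|P_\nu|^2-|P'_\nu|^2}{2M}. \tag{4.9}$$

The terms of $\Lambda(v)$ with $i>\nu$ are nonnegative, because all digits are nonnegative. By (4.8), their total contribution is at most $1$.

For $i>\nu$ we have $|v-v'_i|\le r_1^\nu(|\delta|+1/8)$. By (4.8), the terms of $\Lambda'(v)$ with $i>\nu$ contribute at most $\frac1{16}(|\delta|+1)$ in modulus. This proves the first assertion.

In the second case $|\delta|\ge1$, and (4.9) equals $M(\langle\delta,e\rangle+|\delta|^2/2)\ge\frac7{16}|\delta|^2$. Hence $G\ge\frac7{16}|\delta|^2-\frac18|\delta|^2\ge\frac14$. □

**Lemma 4.4.** *For all integers $b\ge2$ and $N\ge1$ there are data satisfying* (C1)–(C4) *with*
$$|Y|=b^{qdN},\qquad\mu s^{1+\alpha}\ge c(r_1r_2)^N,$$
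*where $c>0$, $L$ and $\alpha$ depend only on $b$ and $n$.*

*Proof.* Fix a bijection
$$w:\{0,\dots,b^q-1\}^k\to\{0,\dots,b^k-1\}^q .$$
Consider words of length $N$ whose letters are pairs
$$(\tau,\omega)\in\{0,\dots,b^q-1\}^k\times\{0,\dots,b^q-1\}^q .$$
There are $b^{qdN}$ words. To each word apply (4.7) twice:

- with $M=1$ and $a_i=P_i=\tau_i$, obtaining $v^t$ and $\Lambda^t$;
- with $M=b^k$, $a_i=\omega_i$ and $P_i=b^k\omega_i+w(\tau_i)$, obtaining $v^\xi$ and $\Lambda^\xi$.

Set
$$y=(v^t,v^\xi),\qquad\ell_y(t,\xi)=(4\Gamma+1)\Lambda^t(t)+\Lambda^\xi(\xi).$$
By (4.8), distinct words give distinct points $y$. The bounds (C1) hold independently of $N$.

Suppose that two words first differ at the index $\nu$. We claim that
$$\ell_y(y)-\ell_{y'}(y)\ge(r_1r_2)^\nu/4. \tag{4.10}$$
If $\tau_\nu\ne\tau'_\nu$, Lemma 4.3 shows that the $t$-part of the left side is at least $(\Gamma+1/4)(r_1r_2)^\nu$ and the $\xi$-part is at least $-\Gamma(r_1r_2)^\nu$.

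If $\tau_\nu=\tau'_\nu$, the second assertion of Lemma 4.3 applies to the $\xi$-part at the index $\nu$. The $t$-part is then nonnegative. Indeed, either it vanishes, or the same assertion applies to it at a later index. This proves (4.10).

For a constant $L_1\ge1$ independent of $N$ we have
$$|y-y'|\le L_1r_1^\nu,\qquad|p(y)-p(y')|\le L_1r_2^\nu .$$
The integer vector $b^k\omega+w(\tau)$ determines the letter $(\tau,\omega)$. Together with (4.8), this gives
$$|p_\xi(y)-p_\xi(y')|\ge r_2^\nu/2 .$$
Define $\alpha\ge1$ by $r_2=r_1^\alpha$. Then (C4) holds with $\mu=1/(2L_1^\alpha)$.

Finally, (4.10) implies that for every $u\in\mathbb R^d$
$$(\ell_{y'}-\ell_y)(y+u)\le r_1^{\alpha\nu}\bigl(L_1|u|-r_1^\nu/4\bigr).$$
The right side is positive only if $r_1^\nu<4L_1|u|$, and it is then at most $L_1(4L_1)^\alpha|u|^{1+\alpha}$. Thus (C2) holds with $s=r_1^N/(4L_1)$, and (C3) holds for a suitable $L$. □

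## 5. The order of approximation and the penalty method

The results of Sections 3 and 4 combine into the main theorem.

**Theorem 5.1.** *Let $1\le k\le n-2$ and $\gamma=\frac1{n-1}+\frac1{n-1-k}$. Let $\mathcal A$ be a nonempty finite family of linear maps $\mathbb R^n\to\mathbb R^k$. Then, for all $m\ge1$:*

(i) $E_m(\mathcal S_k)\le E_m(\mathcal C_k)\le C(n)\,m^{-\gamma}$;

(ii) *if $k$ divides $n-1$, then $E_m(\mathcal S(\mathcal A))\ge c(n,\mathcal A)\,m^{-\gamma}$;*

(iii) *for every $k$ in the stated range and every $\eta>0$, $E_m(\mathcal S(\mathcal A))\ge c(n,\mathcal A,\eta)\,m^{-\gamma-\eta}$.*

*The lower bounds are realized by polytopes depending on $m$. In particular, for separable convex constraints and every $n\ge3$,*
$$c(n)\,m^{-\frac1{n-1}-\frac1{n-2}}\le E_m(\mathcal S_1)\le C(n)\,m^{-\frac1{n-1}-\frac1{n-2}} .$$

*Proof.* The functions of Proposition 3.2 define a set $W\supseteq K$ all of whose points lie within $Cm^{-\gamma}$ of $K$. This proves (i).

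For (ii), write $d=k(j+1)$, so that $q=kj$. Take the least integer $R\ge2$ with $(R^j/8)^d>m$. Then $R\le Cm^{1/(jd)}$. Proposition 4.1 and Lemma 4.2 give
$$E_m(\mathcal S(\mathcal A))\ge cR^{-2j-1}\ge c'm^{-(2j+1)/(jd)},$$
and $(2j+1)/(jd)=(d+q)/(dq)=\gamma$.

For (iii), observe that
$$r_1r_2=(b^{qd})^{-\gamma_b},\qquad\gamma_b=\gamma+\frac{2\log(32d)}{qd\log b}.$$
Fix $b$ so large that $\gamma_b\le\gamma+\eta$, and take the least $N$ with $b^{qdN}>m$. Then $b^{qdN}\le b^{qd}m$, and Proposition 4.1 with Lemma 4.4 gives $E_m(\mathcal S(\mathcal A))\ge cm^{-\gamma_b}$.

The last assertion is the case $k=1$ of (i) and (ii). □

We return to the method of [9], with the box $V$ fixed and the limit feasible set $K\subseteq V$. At stage $l$ it uses a vector function $H_l$ with convex components and the penalty $P_l=\frac12|[H_l]_+|^2$. Its conditions (B4) and (B5) on the approximation of the feasible set become:

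(a) if $v^{l_s}\in V$, $v^{l_s}\to x$ and $\liminf_sP_{l_s}(v^{l_s})=0$, then $x\in K$;

(b) each $x\in K$ is the limit of points $v^l\in V$ with $P_l(v^l)=0$ for all large $l$.

**Corollary 5.2.** *Let $n\ge3$ and $\gamma=\frac1{n-1}+\frac1{n-2}$.*

(i) *For every nonempty compact convex $K\subseteq V$ and every sequence of positive integers $m_l\to\infty$, there are functions $H_l$ with $m_l$ separable convex components that satisfy* (a), (b) *and*
$$\operatorname{dist}(x,K)\le\sqrt{2P_l(x)}+C(n)\,m_l^{-\gamma}\qquad\forall x\in V. \tag{5.1}$$

(ii) *For every $m$ there is a polytope $K\subseteq V$ for which no sequence $H_l$ with $m$ separable convex components satisfies* (a) *and* (b).

*Proof.* For (i), take the functions of Proposition 3.2 with $k=1$. They give (5.1), which implies (a). They also give $P_l=0$ on $K$, which implies (b).

For (ii), note that (a) and (b) force the sets $\{x\in V\mid H_l(x)\le0\}$ to converge to $K$ in the Kuratowski sense. Since $V$ is compact, they converge in the Hausdorff distance. Hence $e_m(K,\mathcal S_1)=0$, which is false for the polytope of Theorem 5.1 (ii). □

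**Remark 5.3.** The number of components is fixed in [9]. In the proof of [9, Theorem 4.3], however, it is used only within a single stage, so it may depend on $l$. The coercivity conditions of that theorem are vacuous on a box. Hence, under its assumptions on the cost mappings and parameters, the theorem applies to the functions of Corollary 5.2 (i). Every direction finding problem then splits into $n$ one-dimensional convex problems, whatever the set $K$.

## 6. Conclusions

We determined the worst-case order of approximation of compact convex subsets of a cube in $\mathbb R^n$, $n\ge3$, by separable convex inequalities. These inequalities improve on linear ones by a power of $m$, but no fixed number of them suffices for all sets. For terms that depend on $k\le n-2$ variables we found the exact exponent. One nonlinear term per inequality attains it, and no fixed finite family of linear maps into $\mathbb R^k$ can improve it.

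When $k$ does not divide $n-1$, our bounds differ by an arbitrarily small power of $m$, and we do not know whether this loss can be removed. The lower bounds do not cover linear maps chosen separately for each constraint. The upper bound counts constraints and does not estimate the cost of constructing or evaluating them.
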